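# Persuasion with Selected Facts: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with state-independent preferences holds $n$ verifiable facts and may show at most $k$ of them to a receiver. The facts are exchangeable and come in finitely many kinds. The state is the vector of counts, centered and divided by $\sqrt n$, and its distribution converges and has light tails. The receiver has finitely many actions, each uniquely optimal at some belief. If $k/\sqrt n\to\infty$ while $k/n$ stays a fixed distance below the frequency of the rarest kind, the limits of equilibrium outcomes are exactly the obedient outcomes of information design. The sender's best equilibrium payoff therefore converges to his commitment payoff. If $k/\sqrt n\to0$, he does no better in the limit than under cheap talk. With bounded states, the commitment result extends to the Grossman–Milgrom environment, where uncapped disclosure unravels.

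## 1. Introduction

An advocate rarely gets to present everything he knows. A prosecutor calls some of the witnesses in his file, a seller mentions some attributes of his product, and an applicant describes some of his past projects. Each statement can be checked, but the speaker selects the statements after seeing all the facts. This paper asks whether such a speaker can do as well as the sender of Kamenica and Gentzkow (2011), who commits to an experiment before learning anything.

Titova and Zhang (2025; TZ henceforth) study this question for a sender who can prove any true statement of the form "the state lies in $W$." They identify two obstacles. A commitment outcome can arise in equilibrium only if it is essentially deterministic, and only if the sender never gains by revealing the state. Both obstacles can be overcome when there are two actions and the state space is rich. Even that positive result rests on a strong technology, since the sender proves that the state lies in $W$ while giving away nothing else. Witnesses and product attributes do not obviously allow this.

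I consider a sender (he) who can only show facts. He holds $n$ of them, and the receiver (she) will look at no more than $k$. She sees which facts are shown and what they say. The facts are exchangeable and come in finitely many kinds, such as favorable and unfavorable. The state is the vector of counts on the $\sqrt n$ scale, which is the scale on which independent facts fluctuate. Preferences are as in TZ. I assume that the distribution of the state converges and has light tails, that the receiver's utility is continuous, and that each action is uniquely optimal at some belief.

The main result, Theorem 1, concerns caps with $k/\sqrt n\to\infty$ and $\limsup k/n$ below the frequency of the rarest kind. In this range, an outcome is a limit of exact equilibrium outcomes if and only if it is obedient. Both obstacles disappear, for any finite number of actions and any dimension of the state. The sender approaches his commitment payoff in some equilibrium, although he may be showing a vanishing share of what he knows.

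The equilibria use long lists of *exhibits*, each a set of about $\sqrt n$ facts of one kind. The number of exhibits on a list that the sender can produce is approximately Poisson, with a mean that depends on the state. To obtain an action, he must produce exhibits from a suitable combination of lists. The combinations can be designed so that his chance of success approximates any function of the state. They can also be made symmetric, so that the exhibits he shows convey almost nothing except that he succeeded. Finally, the cap prevents him from proving anything useful to a skeptical receiver in any other way.

Theorems 2 and 3 show that the cap must be neither too tight nor absent.

| Cap | Sender's best equilibrium payoff in the limit |
|---|---|
| $k/\sqrt n\to0$ | at most the cheap-talk payoff |
| as in Theorem 1 | the commitment payoff |
| $k=n$, under a further nondegeneracy condition | the best payoff from an obedient outcome whose action is never below the complete-information action |

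For a rich state space, the last number is the sender's best payoff in TZ's game. It can lie strictly between the other two.

Theorem 4 drops the finite action set. When states are bounded, the messages recommending the same action can be made to induce exactly the same belief. The commitment payoff is then approached even when the sender's payoff is continuous and strictly increasing in expected quality, as in Grossman (1981) and Milgrom (1981). As in TZ, the positive results concern what some equilibrium achieves.

### Related Literature

TZ use the messages of Milgrom and Roberts (1986). With such messages, Shishkin, Titova, and Zhang (2026) characterize when the commitment payoff is attainable if only the posterior mean matters. Ali, Kleiner, and Zhang (2026) approximate every information-design payoff under assumptions that include the sender's never gaining from full revelation. TZ and Gieczewski and Titova (2026) also consider rich stochastic evidence. These results take the richness of evidence as given, whereas I derive it from the selection of facts. In Arieli and Stewart (2026) and Dai, Fudenberg, and Pei (2026), the sender designs the experiments whose results he discloses. My sender designs nothing. Like the sender of Arieli and Stewart, he presents the best of several recommendations available to him.

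Limits on the number of disclosed facts appear in Milgrom (1981), Fishman and Hagerty (1990), Glazer and Rubinstein (2006), and Farina et al. (2026). The idea that treating symmetric facts asymmetrically improves communication is due to Fishman and Hagerty and to Glazer and Rubinstein. The closest model is that of Antić and Chakraborty (2024), who solve a two-action fact-selection problem using matchings. To my knowledge, the characterization in Theorem 1 is new.

The construction borrows from computer science. Random lists of $\sqrt n$-element sets come from Talagrand (1996), and O'Donnell and Wimmer (2007) use them to approximate the majority function. In the present language, this certifies a threshold. Proving that a set is large by producing a rare element of it goes back to Goldwasser and Sipser (1986). Proofs that convey nothing else are the zero-knowledge proofs of Goldwasser, Micali, and Rackoff (1989), and Feige, Lapidot, and Shamir (1999) build such proofs by selectively opening hidden random bits. Equilibrium requires more than a threshold certificate. I need arbitrary acceptance probabilities, and I must control the receiver's inference from every accepted message.

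## 2. Model

There is a finite set $A$ of $d\ge2$ *kinds*, with reference frequencies $p\in\Delta A$ and $p_{\min}:=\min_a p_a>0$. Let $H:=\{\theta\in\mathbb R^A:\sum_a\theta_a=0\}$ and $|\theta|:=\sum_a|\theta_a|$. The $n$th game between the sender (S) and the receiver (R) runs as follows.

1. S observes a *dossier* $x\in A^n$, identified with its set of *facts* $\{(i,x_i):i\le n\}$. I call $i$ the *position* of the fact. If $x$ has $N_a$ facts of kind $a$, the *state* $\theta(x)\in H$ is given by
$$\theta_a=\frac{N_a-np_a}{\sqrt n}.$$
The prior over dossiers is exchangeable. Thus the state has some distribution $\mu_n$, and given $\theta$ the dossier has the uniform distribution $P_\theta$ over dossiers with that state.

2. S sends a message $m\subseteq x$ with $|m|\le k_n$. The empty message is allowed.

3. R observes $m$ and chooses $j\in J:=\{1,\dots,K\}$, where $K\ge 2$.

4. S receives $v(j)$, where $v$ is strictly increasing, and R receives $u(j,\theta)$.

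Sections 3 and 4 maintain two assumptions.

**(A1)** The distributions $\mu_n$ converge weakly to some $\mu_0$, and $\sup_n\int e^{c|\theta|}\,d\mu_n<\infty$ for every $c$. Each $u(j,\cdot)$ is continuous on $H$, and $|u(j,\theta)|\le Ce^{C|\theta|}$ for some $C$.

**(A2)** Each action is the unique best response to some finitely supported belief on $\Theta:=\operatorname{supp}\mu_0$.

Facts drawn independently from $p$ satisfy the first part of (A1), with $\mu_0$ Gaussian. Every prior $\mu_0$ on a finite or compact subset of a Euclidean space is also covered. Embed that space in $H$, draw $\theta$ from $\mu_0$, round $np+\sqrt n\,\theta$ to a vector of counts, and shuffle the facts.

**Definition 1.** An *equilibrium* consists of strategies for S and R and a belief system such that

1. at each dossier, S uses only feasible messages that maximize his expected payoff;
2. after each message, R uses only best responses to her belief;
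3. beliefs follow Bayes' rule on the path;
4. the belief after $m$ is concentrated on positive-probability dossiers containing $m$.

Only dossiers of positive probability, and messages that they contain, are part of the game. The game is finite, so an equilibrium exists. Let $V_n$ be the supremum of S's ex-ante equilibrium payoffs.

An *outcome* is a measurable map $\alpha:H\to\Delta J$. Write $v_\alpha(\theta):=\sum_jv(j)\alpha(j\mid\theta)$ and $V_\alpha:=\int v_\alpha\,d\mu_0$. A sequence of equilibria *converges to* $\alpha$ if the joint distribution of state and action converges weakly to $\alpha(j\mid\theta)\,\mu_0(d\theta)$. I call $\alpha$ a *limit outcome* if there is such a sequence with one equilibrium for every large $n$. By a diagonal argument, the set of limit outcomes is closed under weak convergence of these joint distributions.

**Definition 2.** An outcome $\alpha$ is *obedient* if
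$$\int\big(u(j,\theta)-u(i,\theta)\big)\,\alpha(j\mid\theta)\,d\mu_0(\theta)\ge0\qquad\text{for all }i\ne j.$$
It is *strictly obedient* if all these inequalities are strict. A *commitment outcome* maximizes $V_\alpha$ among obedient outcomes, and its value is the *commitment payoff* $V^*$.

Let $\underline j(\theta)$ be R's lowest best response when she knows $\theta$. Write $(y)_h:=y(y-1)\cdots(y-h+1)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change between uses.

I repeatedly use one consequence of (A1). Suppose $\psi$ is continuous $\mu_0$-almost everywhere, $\psi_n-\psi\to0$ uniformly on bounded subsets of $\operatorname{supp}\mu_n$, and $|\psi_n|,|\psi|\le Ce^{C|\theta|}$. Then
$$\int\psi_n\,d\mu_n\to\int\psi\,d\mu_0.\tag{1}$$

## 3. Equilibrium Analysis

Obedience is necessary under any cap.

**Lemma 1.** *Every sequence of equilibria with $n\to\infty$ has a subsequence that converges to an outcome, and every such outcome is obedient. Hence $\limsup V_n\le V^*$.*

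**Proof.** The joint distributions are tight, and any limit has state marginal $\mu_0$, so it defines an outcome. Summing R's optimality conditions over messages gives
$$\mathbb E\big[(u(j,\theta)-u(i,\theta))\,\mathbf 1\{\text{R plays }j\}\big]\ge0$$
in each game. By (A1), the integrand is continuous and uniformly integrable, so the inequality passes to the limit. ∎

The same compactness argument shows that a commitment outcome exists. The main result is the converse of Lemma 1 for caps satisfying
$$\frac{k_n}{\sqrt n}\to\infty\qquad\text{and}\qquad\limsup\frac{k_n}{n}<p_{\min}.\tag{Cap}$$

**Theorem 1.** *Suppose (A1), (A2), and (Cap) hold. An outcome is a limit outcome if and only if it is obedient. In particular, $V_n\to V^*$.*

I first design tests for an idealized Poisson technology. I then reproduce that technology with facts, show that the resulting messages convey almost nothing beyond the test result, and construct the equilibrium.

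### 3.1. Tests

Consider a finite set $\mathcal L$ of *lists*. List $\ell$ has a kind $a(\ell)$ and a weight $\omega_\ell>0$. In state $\theta$, S holds $\zeta_\ell$ items from list $\ell$, where the counts $\zeta_\ell$ are independent Poisson variables with means
$$\Lambda_\ell(\theta):=\omega_\ell\exp\big(\theta_{a(\ell)}/p_{a(\ell)}\big).$$
A list is *active* if its count is positive.

**Definition 3.** A *row* consists of $d$ lists, one of each kind. A *block* consists of $r$ rows, where $r$ is a positive multiple of $d$. A *test* is a nonempty finite collection of blocks in which no list appears twice. A *pattern* picks one list from each row, so that within each block all kinds are picked equally often. A vector of counts *passes* the test if all lists in some pattern are active.

The probability $g(\theta)$ that $\zeta$ passes a given test is continuous in $\theta$ and lies in $(0,1)$.

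**Lemma 2.** *Let $\varphi:H\to[0,\infty)$ be continuous with compact support. There is a sequence of tests whose passing probabilities converge pointwise to $e^{-\varphi}$. In each test, lists of the same kind in the same block have the same weight.*

**Proof.** Let $G(h):=\sum_ap_ae^{h_a/p_a}$ for $h\in H$. This function is convex. By Jensen's inequality, $G(h)\ge1$, with equality only at $h=0$. Hence $Z_\lambda:=\int_He^{-\lambda G(h)}\,dh$ is finite, and the densities $e^{-\lambda G}/Z_\lambda$ concentrate at $0$ as $\lambda\to\infty$.

Partition a cube in $H$ containing the support of $\varphi$ into $O(\lambda^{2d})$ cells $Q$ of diameter at most $\lambda^{-2}$, and pick $z^Q\in Q$. For each cell, form a block with $r_Q$ rows, where $r_Q$ is the least multiple of $d$ strictly above $Z_\lambda^{-1}\int_Q\varphi$. Give its lists of kind $a$ the weight $\lambda p_a\exp(-z^Q_a/p_a)$.

Fix $\theta$. A row in block $Q$ has no active list with probability $e^{-\lambda G(\theta-z^Q)}\le e^{-\lambda}$. The probability that every row has an active list is therefore
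$$\exp\Big(-(1+o(1))\sum_Qr_Q\,e^{-\lambda G(\theta-z^Q)}\Big).$$
Since $G$ is Lipschitz on bounded sets, the sum equals
$$\big(1+O(1/\lambda)\big)\int\varphi(z)\,\frac{e^{-\lambda G(\theta-z)}}{Z_\lambda}\,dz+O(\lambda^{2d}e^{-\lambda}),$$
which tends to $\varphi(\theta)$.

An active list in every row is necessary for passing. To see that it is almost sufficient, call a row *deficient* if some list in it is inactive. Every list has mean at least $c\lambda$, so a row is deficient with probability at most $de^{-c\lambda}$. By Markov's inequality, the probability that some block $Q$ has more than $r_Q/d$ deficient rows is $O(\lambda^{2d}e^{-c\lambda})$.

Outside this event, suppose every row has an active list. Pick an active list from each deficient row. This uses each kind at most $r_Q/d$ times in block $Q$. In the remaining rows all lists are active, so they can fill the quotas. ∎

### 3.2. Exhibits

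Let $w:=\lceil\sqrt n\rceil$. An *exhibit of kind $a$* is a set $\{(i,a):i\in I\}$ with $I\subseteq\{1,\dots,n\}$ and $|I|=w$. It is *true* if it is contained in the dossier. A collection of facts or exhibits is *consistent* if it assigns at most one kind to each position.

If a consistent set $m$ has $m_a$ facts of kind $a$, then
$$P_\theta(m\subseteq x)=\frac{\prod_a(N_a)_{m_a}}{(n)_{|m|}}.\tag{2}$$
For integers $0\le h\le C\sqrt n$,
$$\frac{(N_a)_h}{(np_a)_h}=\prod_{i=0}^{h-1}\Big(1+\frac{\sqrt n\,\theta_a}{np_a-i}\Big)=(1+o(1))\exp\Big(\frac{h\,\theta_a}{p_a\sqrt n}\Big),\tag{3}$$
uniformly for $\theta$ in bounded sets. For large $n$, the left side is at most $e^{C|\theta|}$ in every state.

The next lemma fills the lists with exhibits. Its main content is the uniformity in part (b), which will ensure that no accepted message is exceptional.

**Lemma 3.** *Fix $\mathcal L$. For each large $n$, every list $\ell$ can be filled with $L_\ell\ge c\,p_{a(\ell)}^{-w}$ exhibits of kind $a(\ell)$ so that the following hold.*

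*(a) Any two exhibits share at most $s_n$ positions, where $s_n=o(w)$.*

*(b) Let $t$ be a consistent, possibly empty, collection of at most $2|\mathcal L|$ exhibits. Under $P_\theta$, conditional on all exhibits in $t$ being true, count the true exhibits outside $t$ on each list. The distribution of this vector is within $o(1)$ of that of $\zeta$ in total variation, uniformly in $t$ and for $\theta$ in bounded sets.*

*(c) Every set of at most $3|\mathcal L|w$ positions is avoided by at least $cL_\ell$ exhibits on each list $\ell$.*

The proof uses the inequality of McDiarmid (1989). Suppose $Y$ is a function of finitely many independent variables, and changing the $i$th variable changes $Y$ by at most $c_i$. Then $\Pr(|Y-\mathbb EY|\ge\delta)\le2\exp(-2\delta^2/\sum_ic_i^2)$.

**Proof.** Set
$$L_\ell:=\Big\lceil\omega_\ell\,\frac{(n)_w}{(np_{a(\ell)})_w}\Big\rceil .$$
Since $w^2=O(n)$, this is within constant factors of $p_{a(\ell)}^{-w}$. Draw the position sets of all exhibits independently and uniformly. I show that the three properties hold with probability tending to one. For each $n$, I then fix a realization in which they hold.

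*Part (a).* Let $s=s_n:=\lceil w/\sqrt{\log n}\rceil$. A random exhibit meets a given set of at most $2|\mathcal L|w$ positions in $s$ or more positions with probability at most
$$\binom ws\Big(\frac{2|\mathcal L|w}{n}\Big)^s\le\Big(\frac Cs\Big)^s=:\varepsilon_n.$$
Here $\log(1/\varepsilon_n)/w\to\infty$, while there are only $e^{O(w)}$ pairs of exhibits. A union bound gives (a).

*Part (b).* Before drawing the exhibits, fix three objects: a consistent set $m$ of at most $2|\mathcal L|w$ facts, a state with $|\theta|\le\log n$, and a vector $y\in\{0,\dots,n\}^{\mathcal L}$. Call an exhibit *light* if it shares at most $2|\mathcal L|s$ positions with $m$. Define
$$Y:=P_\theta\big(\text{each list }\ell\text{ has exactly }y_\ell\text{ light true exhibits}\ \big|\ m\subseteq x\big).$$
This is a function of the random exhibits.

For a fixed dossier, the numbers of light true exhibits on the lists are independent binomial variables. For a list of kind $a$, the success probability is within $\varepsilon_n$ of $(N_a)_w/(n)_w$. By (3) and $L_\ell\varepsilon_n\to0$, the means are $\Lambda_\ell(\theta)+o(1)$. Averaging over dossiers gives, for each fixed $y$,
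$$\mathbb EY=\Pr(\zeta=y)+o(1),$$
uniformly in $m$ and for $\theta$ in bounded sets.

A light exhibit of kind $a$ has at least $w-2|\mathcal L|s$ positions outside $m$. Conditional on $m\subseteq x$, it is true with probability at most
$$\Big(\frac{N_a}{n-|m|}\Big)^{w-2|\mathcal L|s}=p_a^{(1+o(1))w}.$$
Replacing one exhibit of kind $a$ changes $Y$ by at most twice this bound. The sum of the squared bounds over all exhibits is at most
$$\sum_\ell4L_\ell\,p_{a(\ell)}^{(2+o(1))w}\le e^{-cw}.$$
McDiarmid's inequality gives
$$\Pr\big(|Y-\mathbb EY|\ge1/n\big)\le2\exp(-2e^{cw}/n^2).$$
There are $e^{O(n)}$ triples $(m,\theta,y)$. With probability tending to one, $|Y-\mathbb EY|<1/n$ for all of them.

Now take $m$ to be the union of the exhibits in $t$. By (a), every exhibit outside $t$ is light. No exhibit in $t$ is light, because $w>2|\mathcal L|s$. Thus the probability of each fixed vector $y$ converges as required. The Poisson distributions are uniformly tight for $\theta$ in a bounded set, so the convergence holds in total variation.

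*Part (c).* A random exhibit avoids a given set of at most $3|\mathcal L|w$ positions with probability at least
$$\Big(1-\frac{3|\mathcal L|w}{n-w}\Big)^w\ge2c.$$
By McDiarmid's inequality, fewer than $cL_\ell$ exhibits on list $\ell$ avoid it with probability at most $2e^{-2c^2L_\ell}$. A union bound over the lists and the at most $2^n$ sets completes the proof. ∎

### 3.3. Certificates

The following proposition says that $O(\sqrt n)$ facts suffice to report success on an almost arbitrary random test of the state. By part (b), the likelihood of a message depends on the state, asymptotically, only through the test results.

**Proposition 1.** *Let $f_2,\dots,f_K:H\to[0,1]$ be measurable, and let $\varepsilon>0$. There are continuous functions $g_j:H\to(0,1)$ with $\int|g_j-f_j|\,d\mu_0<\varepsilon$ and a constant $b$ such that, for each large $n$, there exist*

- *disjoint collections $M_2,\dots,M_K$ of nonempty sets of at most $b\sqrt n$ facts;*
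- *a number $\rho(m)>0$ for each of these sets;*
- *rules $\sigma_j(\cdot\mid x)$ that draw a member of $M_j$ contained in $x$ whenever there is one,*

*with the following properties. Let $B(x)$ be the set of $j$ for which $x$ contains a member of $M_j$. For $B\subseteq\{2,\dots,K\}$, let*
$$\pi(B\mid\theta):=\prod_{j\in B}g_j(\theta)\prod_{j\ge2,\ j\notin B}(1-g_j(\theta)).$$
*Then*

*(a) $P_\theta(B(x)=B)=\pi(B\mid\theta)+o(1)$;*

*(b) $\mathbb E_\theta\big[\mathbf 1\{B(x)=B\}\,\sigma_j(m\mid x)\big]=\rho(m)\big(\pi(B\mid\theta)+o(1)\big)$ for $j\in B$ and $m\in M_j$;*

*(c) $P_\theta(m\subseteq x)\le\rho(m)\,Ce^{C|\theta|}$ for all states and all $m\in\bigcup_jM_j$.*

*The error terms are uniform in $m$ and for $\theta$ in bounded sets.*

**Proof.** The functions $e^{-\varphi}$ in Lemma 2 are dense in $L^1(\mu_0)$ among measurable functions with values in $[0,1]$. By that lemma and bounded convergence, for each $j\ge2$ there is a test whose passing probability $g_j$ is within $\varepsilon$ of $f_j$. Use different lists for different tests, and fill all lists together by Lemma 3. Let $\xi_\ell(x)$ be the number of true exhibits on list $\ell$.

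A *certificate* for test $j$ consists of a pattern $F$ of that test and a consistent choice of one exhibit from each list in $F$. By Lemma 3(a), the union of these exhibits contains no other exhibit when $n$ is large. I can therefore identify a certificate with its union. Let $M_j$ be the set of certificates for test $j$. These sets are disjoint, and each certificate has at most $|\mathcal L|w$ facts. Moreover, $B(x)$ is the set of tests that $\xi(x)$ passes. Lemma 3(b) with $t$ empty gives (a).

The rule $\sigma_j$ first draws uniformly among the patterns of test $j$ whose lists are all active. It then draws a true exhibit uniformly and independently from each list in that pattern.

Fix $m\in M_j$ with pattern $F$. By Lemma 3(a), $m_a=w\,|\{\ell\in F:a(\ell)=a\}|+o(w)$. Equations (2) and (3) give
$$P_\theta(m\subseteq x)=(1+o(1))\,\rho_0(m)\prod_{\ell\in F}\Lambda_\ell(\theta),\qquad\rho_0(m):=\frac{\prod_a(np_a)_{m_a}}{(n)_{|m|}\prod_{\ell\in F}\omega_\ell}.\tag{4}$$
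Let $\rho(m)$ be $\rho_0(m)$ divided by the number of patterns of test $j$. The bound stated after (3) gives (c).

For (b), fix $B\ni j$. Given counts $y$, let $\chi_F(y)$ be the probability that $\sigma_j$ draws pattern $F$ if $y$ passes exactly the tests in $B$, and let it be zero otherwise. The left side of (b) equals
$$P_\theta(m\subseteq x)\;\mathbb E_\theta\Big[\frac{\chi_F(\xi)}{\prod_{\ell\in F}\xi_\ell}\ \Big|\ m\subseteq x\Big].$$
By (4) and Lemma 3(b), this is
$$\rho_0(m)\Big(\mathbb E\Big[\chi_F(\zeta+\mathbf 1_F)\prod_{\ell\in F}\frac{\Lambda_\ell(\theta)}{\zeta_\ell+1}\Big]+o(1)\Big)=\rho_0(m)\big(\mathbb E\chi_F(\zeta)+o(1)\big).$$
The last equality holds because $\chi_F$ vanishes unless all lists in $F$ are active, and because
$$\frac{\Lambda_\ell(\theta)}{h+1}\Pr(\zeta_\ell=h)=\Pr(\zeta_\ell=h+1).$$

Permuting rows within the blocks of test $j$ preserves both the distribution of $\zeta$ and the set of tests passed. Such a permutation can carry any pattern to any other, since all patterns meet the same quotas. Hence $\mathbb E\chi_F(\zeta)$ is the same for every pattern $F$. These numbers sum to $\pi(B\mid\theta)$, which proves (b). ∎

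Two cancellations are at work. A state that makes a particular exhibit more likely to be true also gives S more exhibits to choose from, so the choice within a list is uninformative. The quotas make the choice among lists uninformative as well. Together they allow S to pool very high and very low states while excluding those in between.

### 3.4. Proof of Theorem 1

Necessity is Lemma 1. Sufficiency takes four steps.

*Step 1: Reduction to strict obedience.* Take the belief given by (A2) for action $j$, and replace each atom by $\mu_0$ conditioned on a small ball around it. The new belief has a bounded density $\gamma_j$ with respect to $\mu_0$, and $j$ remains uniquely optimal. For small $\eta>0$, recommend each $j$ with probability $\eta\gamma_j(\theta)$, and recommend $\underline j(\theta)$ with the remaining probability. This outcome is strictly obedient.

Mixing with it shows that every obedient outcome is a limit of strictly obedient ones. Since the set of limit outcomes is closed, it suffices to find limit outcomes arbitrarily close to a given strictly obedient $\alpha$.

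*Step 2: Strategies.* For $j\ge2$, put
$$f_j(\theta):=\frac{\alpha(j\mid\theta)}{\sum_{i\le j}\alpha(i\mid\theta)},$$
with $0/0=0$. Apply Proposition 1, and set $f_1=g_1=1$. Then $\alpha(j\mid\cdot)=f_j\prod_{i>j}(1-f_i)$. Define
$$\tilde\alpha(j\mid\cdot):=g_j\prod_{i>j}(1-g_i).\tag{5}$$
Each coordinate of $\tilde\alpha$ is within $K\varepsilon$ of the corresponding coordinate of $\alpha$ in $L^1(\mu_0)$. For small $\varepsilon$, therefore, $\tilde\alpha$ is strictly obedient. For large $n$, every certificate respects the cap, because $k_n/\sqrt n\to\infty$.

Let $\hat\jmath(x):=\max(B(x)\cup\{1\})$. If $\hat\jmath(x)=j\ge2$, S draws his message from $\sigma_j(\cdot\mid x)$. Otherwise he sends the empty message. R plays $j$ after a message in $M_j$ and plays $1$ after every other message. S's strategy is optimal by the definition of $B(x)$.

*Step 3: R's incentives on the path.* Sum Proposition 1(b) over the sets $B$ with maximum $j$. In state $\theta$, a message $m\in M_j$ is sent with probability
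$$\rho(m)\big(\tilde\alpha(j\mid\theta)+o(1)\big).\tag{6}$$
By Proposition 1(c), this probability is also at most $\rho(m)Ce^{C|\theta|}$. By (1), R's gain from playing $j$ rather than $i$ after $m$, multiplied by the probability of $m$, is
$$\rho(m)\Big(\int\big(u(j,\theta)-u(i,\theta)\big)\,\tilde\alpha(j\mid\theta)\,d\mu_0+o(1)\Big),$$
uniformly in $m$. For large $n$, this is positive for all $m\in M_j$ and all $i\ne j$. Thus every certificate is on the path and is obeyed. The same calculation with Proposition 1(a) shows that action $1$ is optimal after the empty message.

*Step 4: Beliefs off the path.* Choose a ball $E\subset H$ with $\mu_0$-null boundary, large enough that
$$\int_E\big(u(1,\theta)-u(i,\theta)\big)\,\tilde\alpha(1\mid\theta)\,d\mu_0>0\qquad\text{for all }i\ne1.$$
For large $n$, action $1$ is optimal under the belief about the state proportional to $\mathbf 1_E\,\tilde\alpha(1\mid\cdot)\,\mu_n$.

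By the second part of (Cap), every state in $E$ has $N_a\ge k_n$ for all $a$ when $n$ is large. Any message can therefore be completed to a dossier with any given state in $E\cap\operatorname{supp}\mu_n$. That dossier has positive probability by exchangeability. So R can hold this belief about the state after every off-path message.

These strategies and beliefs form an equilibrium for all large $n$. By Proposition 1(a), the equilibria converge to $\tilde\alpha$. Letting $\varepsilon\to0$ proves sufficiency. Applying the result to a commitment outcome and using Lemma 1 gives $V_n\to V^*$. ∎

State independence can be relaxed if there is a worst action, a condition similar to the punishing action of Arieli and Stewart (2026).

**Proposition 2.** *Theorem 1 remains true for a bounded continuous sender payoff $v(j,\theta)$, provided that $v(1,\theta)\le v(j,\theta)$ for all $j$ and $\theta$, and that $v(2,\theta),\dots,v(K,\theta)$ are distinct for $\mu_0$-almost every $\theta$.*

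**Proof.** In state $\theta$, order the actions by $v(\cdot,\theta)$, breaking ties by index. Action $1$ is always lowest. Use this order to define $f_j$, $\tilde\alpha$, and $\hat\jmath$ in Step 2. Equation (6) still follows from Proposition 1(b). The order is locally constant around almost every state, so $\tilde\alpha$ is continuous almost everywhere and (1) applies. The rest of the proof is unchanged. ∎

## 4. Value of Commitment

Under (Cap), the value of commitment $V^*-V_n$ vanishes. This section shows that it can stay positive under a tighter cap and under no cap.

### 4.1. Few Facts

Define
$$V^{CT}:=\max\{v(j):\text{some obedient outcome uses only actions }i\ge j\}.$$
For compact $\Theta$, this is S's best cheap-talk payoff. Indeed, Lipnowski and Ravid (2020, Theorem 1) show that his best cheap-talk payoff is the highest payoff that some experiment guarantees after almost every signal, when R breaks ties in his favor.

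**Theorem 2.** *Suppose (A1) holds.*

*(a) If $k_n\le\kappa\sqrt n$ for all large $n$, then every subsequential limit $\alpha$ of equilibria satisfies*
$$v_\alpha(\theta')-v(1)\ge e^{-\kappa|\theta-\theta'|/p_{\min}}\big(v_\alpha(\theta)-v(1)\big)$$
*for $\mu_0\otimes\mu_0$-almost every $(\theta,\theta')$. In particular, $\limsup V_n<V^*$ if every commitment outcome $\alpha$ has $0<\mu_0(v_\alpha=v(1))<1$.*

*(b) If $k_n/\sqrt n\to0$, then $\limsup V_n\le V^{CT}$.*

The proof rests on the familiar observation that a short certificate is likely to survive a small random perturbation.

**Proof.** Fix $\theta,\theta'\in\operatorname{supp}\mu_n$, with counts $N$ and $N'$, and draw $x$ from $P_\theta$. For each kind with $N_a>N'_a$, select $N_a-N'_a$ of its positions uniformly. Reassign the selected positions uniformly to the other kinds so that the counts become $N'$. By symmetry, the resulting dossier $x'$ has distribution $P_{\theta'}$.

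Suppose $k_n\le\kappa\sqrt n$. Given $x$, any message $m\subseteq x$ is contained in $x'$ with probability at least
$$\Big(1-\frac{\sqrt n\,|\theta-\theta'|}{\min_aN_a-k_n}\Big)^{k_n}\ge e^{-\kappa|\theta-\theta'|/p_{\min}}-o(1),$$
uniformly on bounded sets of states. Let $W_n(x)$ be S's equilibrium payoff at $x$. Applying the bound to an optimal message gives, for every number $y$,
$$P_{\theta'}(W_n>y)\ge\big(e^{-\kappa|\theta-\theta'|/p_{\min}}-o(1)\big)\,P_\theta(W_n>y).\tag{7}$$

*Part (a).* Integrating (7) over $y\in[v(1),v(K)]$ gives the claimed inequality for interim payoffs in game $n$, up to $o(1)$. Multiply by a nonnegative, continuous, compactly supported function of $(\theta,\theta')$, integrate against $\mu_n\otimes\mu_n$, and pass to the limit. Since the function is arbitrary, the inequality holds almost everywhere.

If $\limsup V_n=V^*$, Lemma 1 yields a subsequence of equilibria converging to a commitment outcome. The inequality forces $\mu_0(v_\alpha=v(1))\in\{0,1\}$ for that outcome.

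*Part (b).* Take any sequence of equilibria. Write $V^{CT}=v(j)$ and $X_n:=\{x:W_n(x)>v(j)\}$. It suffices to show that $\Pr(X_n)\to0$. Suppose instead that $\Pr(X_n)\ge\delta>0$ along a subsequence.

Inequality (7) holds for every $\kappa>0$. Together with tightness, it implies
$$\int|P_\theta(X_n)-\Pr(X_n)|\,d\mu_n\to0.$$
Hence the distribution of the state conditional on $X_n$ converges to $\mu_0$. This conditional distribution is also bounded above by $\mu_n/\delta$.

A message sent from $X_n$ pays more than $v(j)$. It is therefore sent only from $X_n$, and some action above $j$ is a best response to it. Select one such action for each of these messages. Conditional on $X_n$, the joint distribution of the state and the selected action satisfies the obedience inequalities. As in Lemma 1, a subsequential limit is an obedient outcome using only actions above $j$. This contradicts the definition of $V^{CT}$. ∎

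**Example 1.** A prosecutor holds $n$ independent facts, each equally likely to be incriminating ($+$) or exculpatory ($-$). The strength of the case, $z=(N_+-N_-)/\sqrt n$, is asymptotically standard normal. The judge's gain from convicting is $z-\sqrt{2/\pi}$. The prosecutor receives $1$ from conviction and $0$ from acquittal.

Since $\mathbb E[z\mid z\ge0]=\sqrt{2/\pi}$ in the limit, the essentially unique commitment outcome convicts exactly when $z\ge0$. Thus $V^*=1/2$, while $V^{CT}=0$. Suppose $\limsup k_n/n<1/2$. By Theorem 1, and Theorem 2 applied along subsequences,
$$V_n\to\tfrac12\quad\text{if and only if}\quad k_n/\sqrt n\to\infty.$$
If $k_n/\sqrt n\to0$, then $V_n\to0$.

### 4.2. No Cap

Without a cap, S can show his whole dossier. Adapting a term of Shishkin, Titova, and Zhang (2026), call $\alpha$ *revelation-proof* if, almost everywhere, $\alpha(j\mid\theta)=0$ for all $j<\underline j(\theta)$. For deterministic outcomes this is TZ's incentive compatibility, up to null sets. Let $V^D$ be the supremum of $V_\alpha$ over obedient, revelation-proof outcomes. I use the following nondegeneracy condition.

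**(A3)** In $\mu_0$-almost every state, R has a unique complete-information best response, and each action is that response with positive probability.

**Theorem 3.** *Suppose (A1) and (A3) hold and $k_n=n$. Every obedient, revelation-proof outcome is a limit outcome, and $V_n\to V^D$.*

**Proof.** For the upper bound I use TZ's tie-breaking argument. In any equilibrium, each message sent in state $\theta$ pays at least $v(\underline j(\theta))$. Replace R's response to each message by the highest action in its support. The resulting distribution satisfies the obedience inequalities and pays S weakly more. It is concentrated on the closed set $\{(\theta,j):j\ge\underline j(\theta)\}$. Passing to subsequential limits gives $\limsup V_n\le V^D$.

Conversely, let $\alpha$ be obedient and revelation-proof. By (A3), the complete-information outcome is strictly obedient. Mixing with it, I may assume that $\alpha$ is strictly obedient. Construct $\tilde\alpha$ and $\hat\jmath$ as in Section 3.4, and modify the strategies as follows.

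If $\hat\jmath(x)\ge\underline j(\theta(x))$, S behaves as before. Otherwise he shows all of $x$. R plays $j$ after a message in $M_j$ and $1$ after the empty message. After any other message $m$, she is certain of a positive-probability dossier $x'\supseteq m$ that minimizes $\underline j(\theta(x'))$, and she plays that action.

S obtains action $\max\{\hat\jmath(x),\underline j(\theta(x))\}$, and no feasible message yields more. In Step 3, $\tilde\alpha(j\mid\theta)$ is replaced by
$$\tilde\alpha(j\mid\theta)\,\mathbf 1\{j\ge\underline j(\theta)\}.$$
This function is continuous almost everywhere by (A3). Since $\alpha$ is revelation-proof, it is within $K\varepsilon$ of $\alpha(j\mid\cdot)$ in $L^1(\mu_0)$. So R obeys for small $\varepsilon$ and large $n$, and the strategies form an equilibrium.

The limit outcome is $\tilde\alpha$ with all actions below $\underline j(\theta)$ raised to $\underline j(\theta)$. It tends to $\alpha$ as $\varepsilon\to0$. ∎

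When $\Theta$ is convex and compact and $\mu_0$ is atomless, $V^D$ is S's best equilibrium payoff in TZ's game. The tie-breaking argument gives the upper bound. For the lower bound, Dvoretzky, Wald, and Wolfowitz (1951) show that a randomized choice among finitely many actions can be made deterministic while preserving its integrals against finitely many finite atomless signed measures. Apply this on each set $\{\underline j=i\}$ to the actions $j\ge i$, using $\mu_0$ and all the measures $u(j',\cdot)\,\mu_0$. The result is deterministic, obedient, and incentive-compatible, so it is an equilibrium outcome by TZ's Theorem 1.

**Example 2.** There are two equally frequent kinds. In the limit, quality $z=\theta_+$ equals $0$, $1/2$, or $1$ with probabilities $0.7$, $0.1$, and $0.2$. R has three actions and affine utilities, and she switches actions at posterior means $1/3$ and $2/3$. S's payoffs are $0$, $3$, and $4$.

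The prior mean is $1/4$, so $V^{CT}=0$. S's payoff is at most nine times the posterior mean. Pooling all positive states with mass $0.45$ of state $0$ attains this bound, so $V^*=2.25$.

Under revelation-proofness, state $1$ must receive action $3$. Pooling it with mass $0.1$ of state $0$, and pooling state $1/2$ with mass $0.05$ of state $0$, yields $1.65$. No more is possible. By obedience, S earns at most six times the total quality assigned to action $3$ and nine times the total quality assigned to action $2$. Thus $V^D=6(0.2)+9(0.05)=1.65$.

S's best equilibrium payoff therefore converges to $0$ when $k_n=\lfloor n^{1/3}\rfloor$, to $2.25$ when $k_n=\lfloor n^{2/3}\rfloor$, and to $1.65$ when $k_n=n$. The commitment outcome here is neither deterministic nor incentive-compatible in TZ's sense.

## 5. A Model with a Rich Action Space

With finitely many actions, small differences between the beliefs induced by two certificates do not affect S's payoff. With a continuum of actions they do, and S would select the better certificate. This section removes those differences when states are bounded.

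Suppose $\mu_n\to\mu_0$ weakly and all $\mu_n$ are supported in one compact set $\overline\Theta\subset H$. S receives $U(q)$, where $q$ is R's belief about the state and $U:\Delta\overline\Theta\to\mathbb R$ is weakly continuous. This covers a receiver with a compact metric action space and a unique best response to each belief, when both players' utilities are continuous. Equilibrium is as in Definition 1, with R's response summarized by $U$. Assumption (A2) plays no role.

**Theorem 4.** *In this model, suppose (Cap) holds. Let $\alpha$ be an experiment with finitely many signals $1,\dots,K$, each of positive probability under $\mu_0$, whose posteriors satisfy $U(q_1)<\dots<U(q_K)$. For all large $n$, there are equilibria in which R's on-path belief about the state takes exactly $K$ values, and whose distributions of beliefs converge to the one induced by $\alpha$.*

**Proof.** If $K=1$, S stays silent, and R keeps her prior about the state after every message. This is feasible by the argument in Step 4 of Section 3.4.

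Let $K\ge2$. Construct $\tilde\alpha$ and $\hat\jmath$ as in Step 2, with $\varepsilon$ small enough that the posteriors of $\tilde\alpha$ are strictly ranked in the same order. Let $q_{j,n}$ be the distribution of the state given $\hat\jmath(x)=j$. By Proposition 1(a), these beliefs and their probabilities converge to those of $\tilde\alpha$. In particular, $U(q_{1,n})<\dots<U(q_{K,n})$ for large $n$.

I will adjust each $\sigma_j$ so that the distribution of the certificate, conditional on $\hat\jmath(x)=j$ and on $\theta$, does not depend on $\theta$. Every message in $M_j$ then induces exactly $q_{j,n}$, and the empty message induces $q_{1,n}$. As in Step 4, R can hold $q_{1,n}$ after all other messages. These strategies and beliefs form an equilibrium, and a diagonal argument with $\varepsilon\to0$ completes the proof.

*Step 1: A Markov chain on certificates.* Fix $j\ge2$ and $\theta\in\operatorname{supp}\mu_n$. All estimates below are uniform in $\theta$. Let $\nu$ be the distribution of the certificate given $\theta$ and $\hat\jmath(x)=j$. Let $\bar\rho$ be $\rho$ normalized to sum to one on $M_j$. By (5), $\tilde\alpha(j\mid\cdot)$ is bounded away from zero on $\overline\Theta$. So (6) implies that
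$$\delta:=\bar\rho/\nu-1$$
has $\|\delta\|_\infty=o(1)$. It also has mean zero under $\nu$.

Define a Markov kernel on $M_j$ by
$$\Gamma(m,m'):=\frac{\mathbb E_\theta\big[\mathbf 1\{\hat\jmath(x)=j\}\,\sigma_j(m\mid x)\,\sigma_j(m'\mid x)\big]}{\mathbb E_\theta\big[\mathbf 1\{\hat\jmath(x)=j\}\,\sigma_j(m\mid x)\big]}.$$
The numerator is symmetric in $m$ and $m'$, so $\nu$ is invariant. I claim that, for some $\gamma>0$ independent of $n$ and $\theta$,
$$\sum_{m'}\min\{\Gamma(m_1,m'),\Gamma(m_2,m')\}\ge\gamma\qquad\text{for all }m_1,m_2\in M_j.\tag{8}$$

Fix a pattern $F$ of test $j$. Call a certificate $m'$ with this pattern *fresh* if the position sets of its exhibits are pairwise disjoint and avoid the positions of $m_1$ and $m_2$. Choosing the exhibits one at a time and using Lemma 3(c) gives at least $c\prod_{\ell\in F}L_\ell$ fresh certificates.

Let $m'$ be fresh and $m\in\{m_1,m_2\}$. Conditional on $m\cup m'\subseteq x$, Lemma 3(b) shows that, with probability at least $c$, no other exhibit is true. In that event, $\hat\jmath(x)=j$ and each list has at most two true exhibits. Hence $\sigma_j(m\mid x)$ and $\sigma_j(m'\mid x)$ are both at least $c$. The denominator of $\Gamma(m,m')$ is at most $P_\theta(m\subseteq x)$. Therefore
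$$\Gamma(m,m')\ge c\,P_\theta(m'\subseteq x\mid m\subseteq x)\ge c\prod_{\ell\in F}p_{a(\ell)}^{\,w}.$$
The last inequality holds because $m'$ has $O(\sqrt n)$ facts, and each successive fact of kind $a$ has conditional probability $p_a(1+O(n^{-1/2}))$. Summing over fresh certificates and using $L_\ell\ge c\,p_{a(\ell)}^{-w}$ proves (8).

*Step 2: The adjustment.* By (8), applying $\Gamma$ multiplies the difference between a function's maximum and minimum by at most $1-\gamma$. Each $\Gamma^i\delta$ has mean zero under $\nu$, so its sup norm is at most that difference. Consequently, the series $h:=\sum_{i\ge0}\Gamma^i\delta$ converges, with
$$\|h\|_\infty\le2\|\delta\|_\infty/\gamma=o(1)\qquad\text{and}\qquad h-\Gamma h=\delta.$$

At dossiers with state $\theta$ and $\hat\jmath(x)=j$, let S use
$$\sigma'_j(m\mid x):=\sigma_j(m\mid x)\Big(1+h(m)-\sum_{m'}\sigma_j(m'\mid x)\,h(m')\Big).$$
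For large $n$, this is a probability distribution over certificates contained in $x$. Under it, the conditional probability of $m$ is
$$\nu(m)\big(1+h(m)-\Gamma h(m)\big)=\nu(m)\big(1+\delta(m)\big)=\bar\rho(m),$$
which does not depend on $\theta$. ∎

**Corollary 1.** *In the model of this section, let $U(q)=v(\int z\,dq)$, where quality $z:\overline\Theta\to\mathbb R$ is continuous and $v$ is continuous and strictly increasing. Under (Cap), S's best equilibrium payoff converges to his commitment payoff.*

**Proof.** Take any experiment. Partition the range of posterior means into finitely many short intervals, and pool the signals within each interval. The pooled signals of positive probability have distinct means, so Theorem 4 applies. By uniform continuity of $v$ on the range of means, the change in S's payoff vanishes as the intervals shrink.

For the upper bound, an equilibrium distribution of beliefs averages to $\mu_n$. By compactness, these distributions have subsequential limits, and each limit averages to $\mu_0$. Since $U$ is continuous, the limiting payoff is at most the commitment payoff. ∎

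Without a cap, the same game unravels. Each message sent must induce a posterior mean at least as high as the true quality. The two have equal expectations, so they coincide.

## 6. Conclusion

This paper derived the outcomes of information design from the selection of verifiable facts. Under the stated regularity conditions, a cap far above $\sqrt n$ and a fixed fraction below $p_{\min}n$ makes every obedient outcome a limit of equilibria. Such a cap leaves room for a certificate that conveys only a recommendation, but not for evidence that would overcome the receiver's skepticism. Far below $\sqrt n$, the sender gains nothing over cheap talk. With no cap, his temptation to reveal the state constrains him as it does in TZ.

The results are asymptotic. They use exchangeability and the receiver's ability to tell facts apart, and the lists are exponentially long in $\sqrt n$. I have not determined the exact limit when $k_n$ is proportional to $\sqrt n$, or when it lies between $p_{\min}n$ and $n$.
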